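# Solving the Lagrangian Dual with One Improving Step per Multiplier Update

Claude

*Autonomous unpublished manuscript*

**Abstract** Surrogate Lagrangian methods update the multipliers as soon as the solution of the relaxed problem has been improved. This paper determines how many improving steps such a strategy can save. The solver is asked for any solution that beats the incumbent after a penalty proportional to the distance from the incumbent is added; for binary variables this penalty is linear. Suppose that distances between distinct solutions lie between $1$ and $D$, that the constraint function is bounded by $M$ and is $(M/D)$-Lipschitz, and that the multipliers range over a set of radius $R$. A randomized method is developed that returns a certified lower bound with expected error $\varepsilon$ after $O(D\log(H/\varepsilon)+M^2R^2/\varepsilon^2)$ expected solver calls, where $H\ge MR$ bounds the initial gap. The cost of one relaxed problem is thus added to the number of multiplier updates instead of being multiplied by it. Neither separability nor the optimal dual value is needed. For methods that see the problem only through such calls, with $\varepsilon\le MR/12$ and sufficiently many relaxed constraints, the bound is optimal up to a constant factor. In the same setting every deterministic method needs $\Omega(DM^2R^2/\varepsilon^2)$ calls, as many as a subgradient method that re-optimizes at every iteration.

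**Keywords** Lagrangian relaxation · Surrogate subgradient method · Augmentation oracle · Randomized algorithms · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C11 · 90C60

## 1 Introduction

The effort spent on a Lagrangian dual has two sources. The multipliers must be updated many times, and after each update the relaxed problem must be optimized again. When the relaxed problem is large or non-separable, its optimization is itself a long sequence of improvements, and the total effort is the product of two large numbers.

Classical theory controls the first number. Subgradient and level methods [2, 3] avoid any smoothness assumption, and of order $1/\varepsilon^2$ updates are sufficient and, in high dimension, necessary for accuracy $\varepsilon$ [4]. For separable problems, incremental and stochastic methods solve one subproblem per update [5, 6]. They depend on the freedom to choose that subproblem, and have no counterpart when the relaxed problem does not decompose. Bundle methods with on-demand accuracy [7] interrupt the solver early, but only after it has reached a prescribed target, which may take as many improving steps as a complete optimization.

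Surrogate methods aim to remove the product altogether. Following the interleaved method [8], Zhao, Luh and Wang [9] required only that the new solution be better than the incumbent at the current multipliers. Bragin et al. [1] proposed stepsizes for this *surrogate optimality condition* that do not involve the optimal dual value, and applied them to a non-separable problem by stopping branch-and-cut at its first improving solution. Level-based stepsizes followed [10, 11]. To my knowledge, no worst-case saving in the total number of improving steps has been proved for these methods.

Such steps have been counted in the literature on augmentation. Over 0/1 polytopes, optimization reduces to repeated improvement [12]. Geometric scaling [13, 14] penalizes the distance from the incumbent and halves the gap in $O(D)$ steps, where $D$ is the diameter of the solution set. Braun, Pokutta and Zink [15] use this device inside conditional gradient methods, at a cost of order $D$ per outer iteration. For the Lagrangian dual, these techniques give about $D/\varepsilon^2$ steps with subgradient updates, or $Dm$ steps up to logarithms with cutting planes for $m$ constraints. Both bounds are still products.

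In Sect. 2, a method is developed whose cost is the sum $O(D\log(1/\varepsilon)+1/\varepsilon^2)$, for bounded multipliers and a constraint function that is Lipschitz in the distance between solutions. Each improving step is *extrapolated* to the full length $D$ before the multipliers are updated, and it is then *accepted with probability inversely proportional to its length*. An extrapolated step can point away from the optimal multipliers, but the random acceptance makes its errors telescope. Only logarithmically many calls, in expectation, require the solver to prove that no improvement exists.

Several ingredients are borrowed. The penalty is that of geometric scaling, the use of a few negative answers as certificates follows [15], and the multiplier update is analyzed as in [16]. When a step changes a single block of a separable problem, the extrapolated direction has the form of the SAGA direction [17]. There it is unbiased because the block is drawn uniformly. Here the solver chooses the step, possibly adversarially, and the direction is in general biased.

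Section 3 proves matching lower bounds for black-box methods when the number of constraints is large. They show that the Lipschitz assumption cannot be dropped and that randomization is essential: whatever its stepsizes, a deterministic method saves at most a constant factor over re-optimization in the worst case. All bounds count solver calls, not running time.

## 2 Convergence of the Extrapolated Surrogate Method

Section 2.1 defines the solver calls and derives the cost of re-optimization. The method and its main bound are given in Sect. 2.2. Faster rates under a growth condition follow in Sect. 2.3, and implementation is discussed in Sect. 2.4.

### 2.1 Lagrangian Relaxation and Improving Steps

Consider the problem

$$\min_x f(x)\quad\text{subject to}\quad g(x)\le 0,\ x\in X,\tag{1}$$

where $X\subset\mathbb R^{N_r}\times\mathbb Z^{N_z}$ is nonempty and compact, and $f:X\to\mathbb R$ and $g:X\to\mathbb R^m$ are continuous. Define

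$$L(\lambda,x):=f(x)+\lambda^Tg(x),\qquad q(\lambda):=\min_{x\in X}L(\lambda,x),\qquad q^*:=\max_{\lambda\in\Lambda}q(\lambda).\tag{2}$$

Here $\Lambda$ is a closed convex set of nonnegative multipliers, contained in the Euclidean ball of radius $R$ around a point $\lambda^0\in\Lambda$. The sign restriction is omitted for equality constraints. If $\Lambda$ contains an optimal multiplier, then $q^*$ is the usual optimal dual value. A multiplier $\lambda\in\Lambda$ is *$\varepsilon$-optimal* if $q(\lambda)\ge q^*-\varepsilon$. The *gap* of $x$ at $\lambda$ is $L(\lambda,x)-q(\lambda)$.

Let $d$ be a metric on $X$ with $1\le d(x,y)\le D$ for $x\ne y$, where $D$ is an integer. Typical choices are the number of binary variables, or of blocks, in which two solutions differ.

**Assumption 2.1** Constants $0<G\le M$ are known such that, for all $x,y\in X$,

$$\|g(x)\|\le G,\qquad \|g(y)-g(x)\|\le \frac MD\,d(x,y).$$

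**Assumption 2.2** A solution $\bar x^0\in X$ and a number $H\ge GR$ are known such that the gap of $\bar x^0$ at $\lambda^0$ is at most $H$.

A *call* to the solver specifies multipliers $\lambda$, an incumbent $x$ and a penalty $\mu\ge0$. A solution $y\in X$ is *improving* if

$$L(\lambda,y)+\mu\,d(x,y)<L(\lambda,x).\tag{3}$$

If improving solutions exist, the solver returns one of them, chosen by an arbitrary rule that may depend on the entire past. Otherwise the call *fails*, which proves that

$$q(\lambda)\ge L(\lambda,x)-\mu D.\tag{4}$$

For $\mu=0$, inequality (3) is the surrogate optimality condition. Example 3.1 shows that no bound in terms of the above parameters is possible if only $\mu=0$ is allowed.

The relaxed problem can be optimized with such calls, as in [13]. Suppose that $x$ has gap at most $\Delta$. Call the solver with $\mu=\Delta'/D$, each time from the last solution returned, until it fails. Every success lowers $L$ by more than $\mu$. By (4), a solution with gap at most $\Delta'$ is therefore obtained in at most

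$$D\Delta/\Delta'+1\quad\text{calls}.\tag{5}$$

Repeated halving reduces the gap from $H$ to $\varepsilon\le H$ in $O(D\log(2H/\varepsilon))$ calls.

A standard estimate [16] will also be needed. Let $\lambda^{k+1}=P_\Lambda(\lambda^k+cv^k)$, where $P_\Lambda$ is the projection onto $\Lambda$ and $\|v^k\|\le V$. For every $\lambda\in\Lambda$,

$$\|\lambda^{k+1}-\lambda\|^2\le\|\lambda^k-\lambda\|^2-2c(\lambda-\lambda^k)^Tv^k+c^2V^2.\tag{6}$$

With $c=R/(V\sqrt T)$, summation gives

$$\sum_{k=0}^{T-1}(\lambda-\lambda^k)^Tv^k\le VR\sqrt T.\tag{7}$$

The benchmark is the subgradient method with re-optimization. Take $T=\lceil4G^2R^2/\varepsilon^2\rceil$ and $v^k=g(x^k)$, where $x^k$ has gap at most $\varepsilon/2$ at $\lambda^k$. Inequality (7) at a maximizer of $q$ gives $\max_kL(\lambda^k,x^k)\ge q^*-\varepsilon/2$, so the maximizing $\lambda^k$ is $\varepsilon$-optimal. The gap is $2G$-Lipschitz in $\lambda$, and each update moves $\lambda$ by at most $\varepsilon/(2G)$. By (5), each re-optimization then takes at most $3D+1$ calls. For $\varepsilon\le GR$, the total is

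$$O\!\left(D\log\frac{2H}\varepsilon+D\,\frac{G^2R^2}{\varepsilon^2}\right).\tag{8}$$

### 2.2 The Extrapolated Surrogate Method

The method maintains a lower bound $B$ and multipliers $\lambda^B$ with $q(\lambda^B)\ge B$. It tries to raise the bound to a level $\ell$ slightly above $B$. A solution with $L(\lambda^k,x)\le\ell$ would show how to move the multipliers, but reaching one can take about $D$ improving steps. The method therefore takes a single step, from $x^k$ to $y^k$, of length $d_k$, and extends it linearly to length $D$:

$$\hat L_k(\lambda):=L(\lambda,x^k)+\frac D{d_k}\bigl(L(\lambda,y^k)-L(\lambda,x^k)\bigr).\tag{9}$$

The gradient of this affine function is the *extrapolated surrogate direction*

$$\hat g^k:=g(x^k)+\frac D{d_k}\bigl(g(y^k)-g(x^k)\bigr).\tag{10}$$

Initially $B=B_0:=L(\lambda^0,\bar x^0)-H$ and $\lambda^B=\lambda^0$. Round $j=1,2,\dots$ uses the parameters

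$$\varepsilon_j=2^{1-j}H,\qquad \delta=\frac{\varepsilon_j}4,\qquad T=7D+\left\lceil\frac{16M^2R^2}{\varepsilon_j^2}\right\rceil,\qquad c=\frac R{2M\sqrt T}.\tag{11}$$

The round starts from $\lambda^0$ and $x^0=\bar x^{j-1}$. It performs Steps 1–3 for $k=0,\dots,T-1$, and then Step 4.

**Step 1:** Set $\ell=B+\delta$. If $L(\lambda^k,x^k)\le\ell$, set $y^k=x^k$ and $d_k=1$. Otherwise, call the solver at $(\lambda^k,x^k)$ with $\mu=(L(\lambda^k,x^k)-\ell)/D$.

- If the call fails, set $B=\ell$ and $\lambda^B=\lambda^k$, and repeat Step 1.
- If it returns a solution $y^k$, set $d_k=d(x^k,y^k)$.

**Step 2:** Set $\lambda^{k+1}=P_\Lambda(\lambda^k+c\hat g^k)$.

**Step 3:** Using a fresh random draw, set $x^{k+1}=y^k$ with probability $1/d_k$, and $x^{k+1}=x^k$ otherwise.

**Step 4:** Let $\bar x^j$ be $x^k$ with probability $1/(T+D)$ for each $k<T$, and $x^T$ with probability $D/(T+D)$. Let $B_j$ be the current value of $B$.

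**Theorem 2.1** *Let Assumptions 2.1 and 2.2 hold, let $0<\varepsilon\le H$, and run $J=\lceil\log_2(2H/\varepsilon)\rceil$ rounds. For every solver, $B\le q(\lambda^B)$ holds at all times, and*

$$\mathbb E\,[q^*-B_J]\ \le\ \max_{\lambda\in\Lambda}\mathbb E\,L(\lambda,\bar x^J)-\mathbb E\,B_J\ \le\ \varepsilon.\tag{12}$$

*The expected number of failed calls is at most $8J$, and the number of successful calls is at most*

$$(7D+1)J+86\,\frac{M^2R^2}{\varepsilon^2}.\tag{13}$$

The proof has three stages. The first bounds the sum of the functions $\hat L_k$ from above. The second computes the expectation of this sum. The third compares the two results and shows that the error bound halves in each round.

**Proposition 2.2** *In round $j$, for every outcome of the random draws and every $\lambda\in\Lambda$,*

$$\sum_{k=0}^{T-1}\hat L_k(\lambda)\le T(B_j+\delta)+2MR\sqrt T.\tag{14}$$

*Proof* By (4) and the choice of $\mu$, a failure proves $q(\lambda^k)\ge\ell$. Hence $B\le q(\lambda^B)\le q^*$ is maintained. Each failure raises $B$ by $\delta$, so Step 1 terminates.

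Let $\ell$ be the last level used in iteration $k$. If $y^k=x^k$, then $\hat L_k(\lambda^k)=L(\lambda^k,x^k)\le\ell$. Otherwise (3) gives

$$\hat L_k(\lambda^k)<L(\lambda^k,x^k)-\mu D=\ell.$$

Since $B$ never decreases, $\hat L_k(\lambda^k)\le B_j+\delta$ in both cases. Assumption 2.1 gives $\|\hat g^k\|\le G+M\le2M$. Finally, $\hat L_k(\lambda)=\hat L_k(\lambda^k)+(\lambda-\lambda^k)^T\hat g^k$, and (14) follows from (7) with $V=2M$. □

If every $\hat L_k$ lay above $q$, then (14) would already show that $B_j$ is close to $q^*$. An extrapolated step need not correspond to any solution, however, and $\hat L_k$ may lie far below $q$. The next proposition shows that, in expectation, the deficit of a whole round is at most $D$ times the gap of its first incumbent.

**Proposition 2.3** *In round $j$, for every fixed $\lambda$,*

$$\mathbb E\sum_{k=0}^{T-1}\hat L_k(\lambda)=(T+D)\,\mathbb E\,L(\lambda,\bar x^j)-D\,\mathbb E\,L(\lambda,\bar x^{j-1}).\tag{15}$$

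*Proof* Condition on everything that precedes the draw in Step 3 of iteration $k$, including $y^k$. The conditional expectation of $L(\lambda,x^{k+1})-L(\lambda,x^k)$ is $(L(\lambda,y^k)-L(\lambda,x^k))/d_k$. By (9),

$$\mathbb E\,\hat L_k(\lambda)=\mathbb E\,L(\lambda,x^k)+D\,\mathbb E\bigl[L(\lambda,x^{k+1})-L(\lambda,x^k)\bigr].\tag{16}$$

The last term telescopes, so the left-hand side of (15) equals

$$\sum_{k=0}^{T-1}\mathbb E\,L(\lambda,x^k)+D\,\mathbb E\,L(\lambda,x^T)-D\,\mathbb E\,L(\lambda,x^0).$$

By Step 4, the first two terms add up to $(T+D)\,\mathbb E\,L(\lambda,\bar x^j)$. □

*Proof of Theorem 2.1* The validity of $B$ was shown in the proof of Proposition 2.2. Define

$$\Phi_j:=\max_{\lambda\in\Lambda}\mathbb E\,L(\lambda,\bar x^j)-\mathbb E\,B_j.$$

Since $L(\lambda,x)\ge q(\lambda)$ for every $x$, we have $\mathbb E[q^*-B_j]\le\Phi_j$.

We show by induction that $\Phi_j\le\varepsilon_j$. First, $\Phi_0\le GR+H\le2H=\varepsilon_0$. Next, combine (14) and (15) with the inequality $\mathbb E\,L(\lambda,\bar x^{j-1})\le\Phi_{j-1}+\mathbb E\,B_j$, which holds because $B_{j-1}\le B_j$. For every $\lambda\in\Lambda$ this gives

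$$(T+D)\bigl(\mathbb E\,L(\lambda,\bar x^j)-\mathbb E\,B_j\bigr)\le D\Phi_{j-1}+T\delta+2MR\sqrt T.$$

With the parameters (11) and $\Phi_{j-1}\le2\varepsilon_j$,

$$\Phi_j\le\frac{D}{T+D}\,\Phi_{j-1}+\delta+\frac{2MR}{\sqrt T}\le\frac{\varepsilon_j}4+\frac{\varepsilon_j}4+\frac{\varepsilon_j}2=\varepsilon_j.$$

Since $\varepsilon_J\le\varepsilon$, inequality (12) follows.

Round $j$ has exactly $(B_j-B_{j-1})/\delta$ failures. As $B_j\le q^*$, their expected number is at most $\Phi_{j-1}/\delta\le8$. Each iteration has at most one successful call. Moreover, $\varepsilon_J>\varepsilon/2$ gives $\sum_{j\le J}\varepsilon_j^{-2}<16/(3\varepsilon^2)$. Summing $T$ over the rounds proves (13). □

When $M=O(G)$, the theorem removes the factor $D$ from the second term of (8). For $\varepsilon\ge MR/\sqrt D$, the entire dual costs $O(D\log(2H/\varepsilon))$ calls, the same order as the bound for a single relaxed problem.

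Inequality (12) also has a primal meaning. For $\Lambda=\{\lambda\ge0:\|\lambda\|\le R\}$, it implies

$$\mathbb E f(\bar x^J)+R\,\bigl\|[\mathbb E\,g(\bar x^J)]^+\bigr\|\le q^*+\varepsilon.$$

Thus $\bar x^J$ is a sample from a near-optimal solution of the penalized convexified problem. The sample itself need not be feasible.

For binary linear programs, the penalty requires nothing beyond the surrogate optimality condition for a relaxed problem with shifted costs.

**Corollary 2.4** *Let $X\subseteq\{0,1\}^n$, $f(x)=a^Tx$ and $g(x)=Ax-b$. Let $S>0$ bound both $\|b\|$ and the sum of the norms of the columns $A_i$, and put $H=2SR+\|a+A^T\lambda^0\|_1$. Suppose that one point of $X$ is known, and that an oracle, given a linear objective and a point of $X$, returns a strictly better point if one exists. For $0<\varepsilon\le H$, the guarantee (12) is obtained with an expected number of oracle calls*

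$$O\bigl(n\log(2H/\varepsilon)+S^2R^2/\varepsilon^2\bigr).$$

*Proof* Let $w_i=1+n\|A_i\|/S$ and $d(x,y)=\sum_iw_i|x_i-y_i|$. Assumptions 2.1 and 2.2 hold with $D=2n$ and $G=M=2S$. On binary vectors, $d(x,y)=\sum_iw_i(1-2x_i)(y_i-x_i)$. Hence (3) states that $y$ is strictly better than $x$ for a linear objective. □

*Remark 2.5* Run the method with accuracy $\varepsilon/4$, and stop it if the number of failures exceeds four times its bound in Theorem 2.1. By Markov's inequality, applied twice, the run finishes with $B\ge q^*-\varepsilon$ with probability at least $1/2$. All bounds are valid, so the best of $\lceil\log_2(1/\eta)\rceil$ independent runs achieves this with probability at least $1-\eta$. The number of calls is then bounded for every outcome.

### 2.3 Convergence Rate under a Growth Condition

If the dual function falls off away from its set of maximizers $\Lambda^*$, the radius can be reduced as the method proceeds. Suppose that constants $p\ge1$ and $0<s\le GR^{1-p}$ are known such that

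$$q^*-q(\lambda)\ge s\operatorname{dist}(\lambda,\Lambda^*)^p\qquad\text{for all }\lambda\in\Lambda.\tag{17}$$

When $X$ is finite and $\Lambda$ is a polytope, (17) holds with $p=1$ and some $s>0$.

**Proposition 2.6** *Let Assumptions 2.1 and 2.2 and condition (17) hold, and let $0<\varepsilon\le GR/2$ and $0<\eta<1$. Put $P=\lceil\log_2(GR/\varepsilon)\rceil$, $t_j=2^{-j}GR$ and $r_j=(t_{j-1}/s)^{1/p}$. With probability at least $1-\eta$, a certified bound $B\ge q^*-\varepsilon$ is obtained within*

$$O\!\left(D\log\frac{2H}{GR}+\log\frac{2P}\eta\,\sum_{j=1}^P\left[D\log\frac{2Gr_j}{t_j}+\frac{M^2r_j^2}{t_j^2}\right]\right)\ \text{calls}.\tag{18}$$

*Proof* The bound on $s$ gives $Gr_j\ge t_{j-1}$. Phase $j$ starts with a center that is $t_{j-1}$-optimal and a solution whose gap at that center is at most $Gr_j$. For $j=1$ the center is $\lambda^0$, which is $GR$-optimal because $q$ is $G$-Lipschitz. The solution is obtained from $\bar x^0$ by repeated halving, which accounts for the first term of (18).

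By (17), the intersection of $\Lambda$ with the ball of radius $r_j$ around the center contains a maximizer. Apply Remark 2.5 to this set, with $(R,H,\varepsilon,\eta)$ replaced by $(r_j,Gr_j,t_j,\eta/P)$. With probability at least $1-\eta/P$, it yields $B\ge q^*-t_j$, and $\lambda^B$ is taken as the next center.

The center moves by at most $r_j$, so the solution that started the phase now has gap at most $3Gr_j$. Since $r_j\le2r_{j+1}$, at most $6D+1$ calls reduce this gap to $Gr_{j+1}$, by (5). A union bound over the phases completes the proof. □

For $p=1$, every bracket in (18) is $O(D\log(2G/s)+M^2/s^2)$, independently of $j$. Convergence is then linear, apart from the factor $\log(2P/\eta)$. For $p=2$, the terms containing $M$ add up to $O(M^2/(s\varepsilon))$.

### 2.4 Practical Implementation

The constants $R$ and $M$ serve only to tune the method. Convergence holds without them, and without rounds.

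**Proposition 2.7** *Let the inequalities of Assumption 2.1 hold, and let $\Lambda$ be closed and convex, possibly unbounded, with a maximizer $\lambda^*$ of $q$. Start from any $x^0\in X$, $\lambda^B=\lambda^0\in\Lambda$ and $B\le q(\lambda^0)$. Repeat Steps 1–3 with prescribed positive stepsizes $c_k$ and increments $\delta_k$. If $c_k$ is nonincreasing, $c_k\to0$, $\sum_kc_k=\infty$ and $\delta_k\to0$, then $B$ and $q(\lambda^B)$ converge to $q^*$ almost surely.*

*Proof* Put $h_k=\mathbb E\,L(\lambda^*,x^k)-q^*\ge0$. By (16), $\mathbb E\,\hat L_k(\lambda^*)\ge q^*+D(h_{k+1}-h_k)$. Since $c_k$ is nonincreasing, $\sum_{k<T}c_k(h_{k+1}-h_k)\ge-c_0h_0$.

Let $B^{(T)}$ be the bound after $T$ iterations. As in Proposition 2.2, $\hat L_k(\lambda^k)\le B^{(T)}+\delta_k$ for $k<T$. Summing (6) at $\lambda^*$ gives

$$\mathbb E\,[q^*-B^{(T)}]\le\frac{\|\lambda^0-\lambda^*\|^2+2Dc_0h_0+\sum_{k<T}(2c_k\delta_k+4M^2c_k^2)}{2\sum_{k<T}c_k}\longrightarrow0.$$

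The sequence $q^*-B^{(T)}$ is nonnegative and nonincreasing, so it tends to zero almost surely. Finally, $B\le q(\lambda^B)\le q^*$. □

With a branch-and-cut solver, a call consists of adding the penalty, supplying the incumbent as a warm start, and stopping at the first better solution. For a separable problem with $d$ counting the changed blocks, any subproblem that can be improved by more than $\mu$ answers the call. Both families of assignment problems tested in [1] admit $M=G$.

- *Generalized assignment.* Let each of $N$ machines hold at most $t$ jobs, let there be at most $Nt$ jobs, and relax the assignment constraints. Changing one machine changes $g$ by at most $\sqrt{2t}$, so one may take $D=N$ and $G=M=2N\sqrt t$. The norm of $g$ reaches this order if all machines can take the same $t$ jobs.
- *Quadratic assignment of order $n$.* Relax one of the two families of assignment constraints, and let $d$ be half the Hamming distance. Then $D=n$ and $G=M=\sqrt2\,n$ are valid, while $\max_x\|g(x)\|=\sqrt{n(n-1)}$. The non-separable objective affects only $H$.

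## 3 Lower Bounds

This section shows that (8) and (13) cannot be improved by black-box methods when $m$ is large. Let $\Lambda=\{\lambda\in\mathbb R^m_+:\|\lambda\|\le R\}$ and $\lambda^0=0$. A solution is *known* if it is $\bar x^0$ or has been returned by the solver.

A *black-box method* is given $m,D,G,M,H,R$ and $\varepsilon$. It sees the values of $f$ and $g$ at known solutions and the distances between them. It may make calls with any $\lambda\in\Lambda$, any $\mu\ge0$ and any known incumbent, and its other computations are unrestricted. For every instance satisfying Assumptions 2.1 and 2.2 and every solver, it must output an $\varepsilon$-optimal multiplier, with probability at least $2/3$ if it is randomized.

**Theorem 3.1** *Let $D\ge4$, $G\le M$ and $12\varepsilon\le GR\le H$, and put $Q=\min\{M^2,DG^2\}R^2/\varepsilon^2$.*

*(a) Every deterministic black-box method needs $\Omega\bigl(D\log(H/\varepsilon)+D\min\{m,\,G^2R^2/\varepsilon^2\}\bigr)$ calls in the worst case.*

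*(b) If $m\ge Q^4$, every randomized black-box method needs $\Omega\bigl(D\log(H/\varepsilon)+Q\bigr)$ calls in the worst case.*

*The constants are absolute. Bound (a) is attained by (8) when $m\ge G^2R^2/\varepsilon^2$. Bound (b) is attained by the better of (8) and Remark 2.5.*

For instance, take $M=G$, $H=GR$, $\varepsilon=GR/(12\sqrt D)$ and $m\ge D$. Then $O(D\log D)$ calls suffice with randomization, whereas $\Omega(D^2)$ are necessary without it. Part (b) also shows that randomization saves only a constant factor once $M\ge G\sqrt D$.

The theorem is proved by three examples with a common structure. Solutions are nodes of a rooted tree, labeled by integers, and the root is $\bar x^0$. The root has an affine Lagrangian $L(\cdot,\bar x^0)$. Each edge $e$, from a node $z$ to its child $z'$, has a weight $\tau_e\in[1/D,1]$ and an affine *target* $A_e$, and

$$L(\cdot,z')=(1-\tau_e)L(\cdot,z)+\tau_eA_e(\cdot).\tag{19}$$

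This defines $f$ and $g$. Let $\rho(x,y)$ be the product of $1-\tau_e$ over the path from $x$ to $y$, and put

$$d(x,y)=D\bigl(1-\rho(x,y)\bigr).$$

If edges are deleted independently with probabilities $\tau_e$, then $d(x,y)/D$ is the probability that $x$ and $y$ are separated. Hence $d$ is a metric, and $1\le d(x,y)\le D$ for $x\ne y$.

Suppose that the gradients of the root Lagrangian and of all targets have norm at most $\gamma$. Then $\|g\|\le\gamma$. If $z$ is the last common ancestor of $x$ and $y$, then (19) gives $\|g(x)-g(z)\|\le2\gamma(1-\rho(z,x))$, and similarly for $y$. Therefore

$$\|g(x)-g(y)\|\le\frac{4\gamma}D\,d(x,y).\tag{20}$$

**Proposition 3.2** *Consider a call $(\lambda,x,\mu)$, and let $\ell=L(\lambda,x)-\mu D$.*

*(i) The child of $x$ along an edge $e$ is improving if and only if $A_e(\lambda)<\ell$.*

*(ii) Let $z$ lie on the path from $x$ to $y$, and let $y$ be a descendant of $z$. If $z$ is not improving and $A_e(\lambda)\ge\ell$ on every edge from $z$ to $y$, then $y$ is not improving.*

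*Proof* Put $u(y)=L(\lambda,y)-\ell-\mu D\rho(x,y)$. A node $y$ is improving exactly when $u(y)<0$, and $u(x)=0$. Along an edge $e$ from a node $v$ to a child $v'$ that is farther from $x$ in the tree, (19) gives

$$u(v')=(1-\tau_e)u(v)+\tau_e(A_e(\lambda)-\ell).$$

Both claims follow. □

The first two examples use the *lazy solver*. It returns a known improving node if there is one, otherwise an improving child of the incumbent, and otherwise it fails. Ties are broken in a fixed order. The known nodes then form a subtree that contains the root and gains at most one node per call.

A failure of the lazy solver is correct whenever the smallest value at $\lambda$ among all targets is attained on an edge from the incumbent to a child. Indeed, by (i) all targets are then at least $\ell$, and (ii) applies to every unknown node with $z$ its last known ancestor.

*Example 3.1* **The Cost of One Relaxed Problem.** Let $n=\lfloor(D-1)\ln(H/(3\varepsilon))\rfloor$. Take a path $x_0,\dots,x_n$ whose root has $L\equiv H$ and whose edges have weight $1/D$ and target $0$. On this path,

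$$L\ge H(1-1/D)^n\ge He^{-n/(D-1)}\ge3\varepsilon.$$

Attach to $x_n$ a leaf with weight $1$ and with one of the targets

$$A_+(\lambda)=3\varepsilon\lambda_1/R,\qquad A_-(\lambda)=3\varepsilon(1-\lambda_1/R).$$

Both take values in $[0,3\varepsilon]$ on $\Lambda$, so $q=A_\pm$. The assumptions hold by (20), since $4\gamma=12\varepsilon/R\le G$.

During the first $n$ calls, the incumbent has a child with target $0$. The lazy solver is therefore correct, and it answers identically on the two instances. Their $\varepsilon$-optimal multipliers satisfy $\lambda_1\ge2R/3$ and $\lambda_1\le R/3$, respectively. A method that makes at most $n$ calls thus succeeds with probability at most $1/2$ on one of them. This proves the term $\Omega(D\log(H/\varepsilon))$ in both parts of Theorem 3.1.

The same pair of leaves shows why the penalty is needed. Replace the path by arbitrarily many solutions with $g=0$ and strictly decreasing costs in $[3\varepsilon,H]$, and let all distances equal $D$. Calls with $\mu=0$ can be answered by the next solution of this list, so the two instances remain indistinguishable for arbitrarily long.

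*Example 3.2* **Deterministic Methods.** A near-optimal convex combination may need many different solutions, as in [18]. In the following tree, each essentially different solution costs $\Omega(D)$ calls.

Let $\gamma=G/4$ and $K=\min\{m,\lfloor(\gamma R/(2\varepsilon))^2\rfloor\}$. If $K<2^{14}$, part (a) follows from Example 3.1, so assume $K\ge2^{14}$. Define $A_i(\lambda)=\gamma\lambda_i$ for $i=1,\dots,K$. The root has Lagrangian $A_1$, and every node has $K$ children, with targets $A_1,\dots,A_K$. Then $f=0$ and $g(x)=\gamma p(x)$, where $p(x)$ is a probability vector. The edges from $x$ to its children are *short*, with weight $1/D$, if $\|p(x)\|_\infty\ge1/4$. Otherwise they are *long*, with weight $1/2$.

Every node satisfies $\|p\|_\infty\ge1/8$. After a long edge followed by $j\le D/2$ short edges, $\|p\|_\infty\ge(1-j/D)/2\ge1/4$, so the next edge is short. A downward path with at most $D/2$ edges therefore contains at most one long edge. If such a path leads from $z$ to $y$, then

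$$p(y)\ge p(z)/4\quad\text{componentwise}.\tag{21}$$

Put $r=\lfloor D/4\rfloor$, and suppose that a deterministic method always stops within $T\le r(K/4096-2)$ calls. Run it against the lazy solver, whose failures are correct on this tree. Let $Y$ be the set of known nodes, and let $\hat\lambda\in\Lambda$ be the output.

Choose $i_0\le K$ with $\hat\lambda_{i_0}\le R/\sqrt K$. Attach to the root a new leaf $w$ with weight $1$ and target $A_{i_0}$, and let $X=Y\cup\{w\}$. This finite instance satisfies the assumptions, by (20). All answers remain correct for it, by Proposition 3.2. Moreover,

$$q(\hat\lambda)\le L(\hat\lambda,w)\le\gamma R/\sqrt K.$$

It remains to exhibit a better multiplier. Mark the root, and mark every node of $Y$ whose depth is a positive multiple of $r$ and which has a descendant in $Y$ exactly $r$ levels lower. Below each marked node other than the root, choose a path of $r$ nodes of $Y$ starting at one of its children. These paths are disjoint, so at most $1+T/r$ nodes are marked.

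Every $y\in Y$ is at most $2r\le D/2$ edges below a marked node. This is the root if the depth $h$ of $y$ is less than $2r$, and otherwise the ancestor at depth $r(\lfloor h/r\rfloor-1)$.

Let $I$ consist of $i_0$ and one index of a largest coordinate of $p(z)$ for each marked $z$. Then $|I|\le K/4096$. By (21), $\sum_{i\in I}p_i(y)\ge1/32$ for every $y\in Y$, and the same holds for $w$. The multiplier $\lambda'$ that equals $R/\sqrt{|I|}$ on $I$ and zero elsewhere therefore satisfies

$$q(\lambda')\ge\frac{\gamma R}{32\sqrt{|I|}}\ge\frac{2\gamma R}{\sqrt K}\ge q(\hat\lambda)+2\varepsilon.$$

The output is not $\varepsilon$-optimal. Hence $\Omega(DK)$ calls are necessary, which completes part (a).

*Example 3.3* **Randomized Methods.** The targets are now the pieces of a function of Nemirovski's type [19], which can be discovered only one at a time.

Let $\gamma=\min\{M,G\sqrt D\}/4$, and let $K$ be the largest even integer not exceeding $(\gamma R/(8\varepsilon))^2=Q/1024$. If $K<2D$, then $Q=O(D)$ and part (b) follows from Example 3.1, so assume $K\ge2D$. Put $\theta=\varepsilon/(K+1)$. Draw a uniformly random injection $\pi:\{1,\dots,K\}\to\{1,\dots,m\}$, and define

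$$A_j(\lambda)=\gamma\lambda_{\pi(j)}+j\theta.$$

The nodes are the strictly increasing sequences with entries in $\{1,\dots,K\}$. The root is the empty sequence and has $L\equiv8\varepsilon$. Appending $j$ is an edge with weight $1/D$ and target $A_j$. No coordinate is used twice on a downward path, so

$$\|g(x)\|^2\le\frac{\gamma^2}{D^2}\sum_{i\ge0}(1-1/D)^{2i}\le\frac{\gamma^2}D\le G^2.$$

Together with (20) and $q(0)\ge0$, this verifies the assumptions. The multiplier that equals $R/\sqrt K$ on the image of $\pi$ makes every target at least $8\varepsilon$. Thus $q^*\ge8\varepsilon$.

The solver returns an improving node with the smallest last entry, breaking ties lexicographically; the last entry of the root counts as $0$. Compare it with a *truncated* solver, which at call $t$ applies the same rule to the nodes with entries at most $t$. Fix the random bits of a method that makes at most $K/2$ calls, and run it against the truncated solver. The multiplier $\lambda^t$ of call $t$ then depends only on $\pi(1),\dots,\pi(t-1)$. The output $\hat\lambda$ depends only on $\pi(1),\dots,\pi(K/2)$.

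A vector in $\Lambda$ has at most $(\gamma R/\theta)^2\le Q^3/16$ coordinates larger than $\theta/\gamma$. By a union bound, with probability at least $1-KQ^3/(16(m-K))>2/3$,

$$\gamma\lambda^t_{\pi(t)}\le\theta\ \text{ for every call }t,\qquad\gamma\hat\lambda_{\pi(j)}\le\theta\ \text{ for every }j>K/2.\tag{22}$$

Under (22), the two solvers agree. This is clear when the truncated solver succeeds. Suppose that it fails at call $t$. The incumbent has entries less than $t$, and its child with entry $t$ is not improving. By Proposition 3.2(i), $A_t(\lambda^t)\ge\ell$. For $j>t$, nonnegativity of $\lambda^t$ and (22) give

$$A_j(\lambda^t)\ge(t+1)\theta\ge A_t(\lambda^t)\ge\ell.$$

Now apply Proposition 3.2(ii) to any node with an entry larger than $t$, taking for $z$ its longest prefix with entries at most $t$. No such node is improving, so the actual solver fails as well.

Finally, under (22), the node $(K/2+1,\dots,K)$ shows that

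$$q(\hat\lambda)\le8\varepsilon(1-1/D)^{K/2}+(K+1)\theta\le8\varepsilon/e+\varepsilon<q^*-\varepsilon.$$

Averaging over the random bits, there is an injection $\pi$ for which the method succeeds with probability less than $1/3$. Hence more than $K/2=\Omega(Q)$ calls are necessary. This completes the proof of Theorem 3.1. □

*Remark 3.3* The hard instances may be taken to be feasible, with an optimal multiplier of the unrestricted dual in $\Lambda$. Add a solution with $g=0$ and $f=q^*$ at distance $D$ from all others. This leaves $q$ unchanged on $\Lambda$, and by (4) every failure remains correct.

## 4 Conclusions

Updating the multipliers after a single improving step yields a provable saving, even for a non-separable relaxed problem and an adversarial solver. Under Assumptions 2.1 and 2.2, extrapolation and random acceptance make the cost of one relaxed problem additive. The method keeps a valid lower bound at all times and does not use the optimal dual value. For black-box methods with sufficiently many constraints, the randomized and the deterministic complexities have both been determined up to constant factors, and only randomized methods improve on re-optimization by more than a constant.

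Three matters remain open. First, with few constraints and very high accuracy, cutting planes with re-optimization need about $Dm$ calls and can beat (13); whether an additive bound exists in that regime is not settled here. Second, the lower bounds do not cover methods that inspect the formulation or give the solver objectives other than (3). Third, no numerical tests have been performed, and the effect of the saving in calls on the running time of branch-and-cut remains to be measured.
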